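# Incremental Recompilation by Deleting and Shortening Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogic, Papadimitriou and Sideri (1998) showed that, if a Horn formula is updated by a single Horn clause that contradicts it, under any of five model-based formalisms, then the Horn envelope and a Horn core of the result can be found in linear time. We give a simpler, self-contained proof. The updated formula has a conjunctive normal form whose only non-Horn clauses are of the form $x_i\vee x_j$. *Deleting these clauses gives the envelope, and shortening them gives a core.* Each claim follows from one use of the fact that the models of a Horn formula are closed under AND. The same argument covers implications, negative clauses and unit clauses.

## 1. Introduction

Deduction from Horn formulas is fast, and for this reason Selman and Kautz (1996) proposed replacing a knowledge base by two Horn formulas that bracket it as tightly as possible: its *envelope* from above and a *core* from below. These bounds are hard to compute in general. Reasoning about a knowledge base after a minimum-change update is hard as well (Eiter & Gottlob, 1992). Gogic, Papadimitriou and Sideri (1998) found that the two tasks can be carried out together in linear time when a Horn formula is updated by one Horn clause inconsistent with it. Their scheme of *incremental recompilation* rests on this theorem. (It is the theorem of their Section 3, labeled Theorem 2 there and called Theorem 3 afterwards.)

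Later work has studied the size of revised Horn knowledge bases (Liberatore, 2000) and update operators that stay within the Horn fragment (Creignou, Haret, Papini & Woltran, 2018), but the original proof of the theorem is the only one known to us. It writes the update as $\Gamma'\,\&\,\Phi$, where $\Gamma'$ is Horn and $\Phi$ lists, in disjunctive form, the possible values of the variables of the new clause. It then relies on three further facts, which it leaves to the reader to verify:

1. Envelopes and cores can be taken separately in the two factors.
2. The cores of $\Phi$ are those on a certain list.
3. The envelope of $\Phi$ is a certain biconditional.

Clauses without a positive literal form a second case, with different formulas.

Our observation is that *in conjunctive form, the update already displays both answers.* The envelope is its Horn part, and a core is the Horn part together with some unit clauses. That these are upper and lower bounds is then visible from the syntax, and their optimality takes one AND each. We need no factorization rule, no classification of cores, and no second case.

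The theorem, the resulting bounds (up to equivalence), and our first step of substituting into the formula and flipping one variable are all due to Gogic et al. Retaining Horn consequences and shortening clauses to Horn ones ("Horn strengthening") are the basic operations of Selman and Kautz. What we add is that here these operations can be applied directly, with no resolution and no search. No result of either paper is assumed.

## 2. Approximations and Updates

A *clause* is a disjunction of literals on distinct variables. It is *Horn* if at most one literal is positive, and a *Horn formula* is a conjunction of Horn clauses. Let $U$ be any formula.

- A Horn formula $E$ is the *Horn envelope* of $U$ if $U\models E$, and $E\models H$ for every Horn $H$ with $U\models H$.
- A Horn formula $C$ is a *Horn core* of $U$ if $C\models U$, and $H\models C$ for every Horn $H$ with $C\models H\models U$.

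We use one classical property (McKinsey, 1943; Horn, 1951):

> $(*)$ *The componentwise AND of one or more models of a Horn formula is again a model.*

Indeed, suppose that the AND falsifies a Horn clause. Then all the models falsify its negative literals, and one of them also falsifies its positive literal, if there is one. That model falsifies the clause.

To define the update $\Gamma+\phi$ when $\Gamma\,\&\,\phi$ is unsatisfiable, consider all pairs $(m,v)$ with $m\models\Gamma$ and $v\models\phi$. The *difference* of a pair is the set of variables on which $m$ and $v$ disagree. The models of $\Gamma+\phi$ are those $v$ that occur in a pair of minimal difference. The five formalisms understand "minimal" as follows:

| | by cardinality | by inclusion |
|---|---|---|
| among all pairs | Dalal (1988) | Satoh (1988) |
| among pairs with the same $m$ | Forbus (1989) | Borgida (1985), Winslett (1988) |

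Under this definition an unsatisfiable $\Gamma$ has an unsatisfiable update, and our proof covers that case too. (If one prefers the convention that the update is then $\phi$, it suffices to run the linear-time satisfiability test of Dowling and Gallier (1984) first.)

## 3. Deleting and Shortening

A small example contains the whole argument. Let $\Gamma=x_1\,\&\,x_2\,\&\,\neg y$ and $\phi=(\neg x_1\vee\neg x_2\vee y)$. The update replaces the model $110$ by its neighbors $010$, $100$ and $111$, which are the models of

$$\phi\;\&\;(\neg y\vee x_1)\;\&\;(\neg y\vee x_2)\;\&\;(x_1\vee x_2).$$

The AND of $010$ and $100$ is $000$. Hence a Horn upper bound must admit $000$, and a Horn lower bound must give up $010$ or $100$. Deleting the last clause admits only $000$, and shortening it to $x_2$ gives up only $100$.

**Theorem 1** (Gogic, Papadimitriou & Sideri, 1998)**:** Let $\Gamma$ be a Horn formula and $\phi$ a Horn clause such that $\Gamma\,\&\,\phi$ is unsatisfiable. In each of the five formalisms, the Horn envelope and a Horn core of $\Gamma+\phi$ can be computed in time $O(|\Gamma|+|\phi|)$.

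**Proof:** Let $\neg x_1,\dots,\neg x_k$, with $k\ge0$, be the negative literals of $\phi$, and let $y$ be its positive literal. If there is no positive literal, omit every clause and condition on $y$ below. Let $\Gamma'$ be the Horn formula obtained from $\Gamma$ by substituting $x_1=\dots=x_k=1$ and $y=0$.

*The update.* Since $\Gamma\models\neg\phi$, we have $\Gamma\equiv\Gamma'\,\&\,\neg\phi$. To get from a model of $\Gamma$ to a model of $\phi$, some variable of $\phi$ must be flipped, and flipping any one of them is enough. So in all five formalisms the minimal differences are exactly the singletons consisting of a variable of $\phi$. Thus $U=\Gamma+\phi$ says that $\Gamma'$ holds and exactly one literal of $\phi$ is true. Writing "exactly one" as "at least one, and no two," we get

$$U\;\equiv\;\underbrace{\Gamma'\;\&\;\phi\;\&\;\bigwedge_{i}(\neg y\vee x_i)}_{E}\;\&\;\bigwedge_{i<j}(x_i\vee x_j).$$

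Deleting the clauses $x_i\vee x_j$ leaves $E$. Shortening each of them to $x_j$ gives

$$C\;=\;E\;\&\;\bigwedge_{2\le j\le k}x_j .$$

Both formulas are Horn, and $C\models U\models E$. Each is computed by one pass over $\Gamma$, after which $O(|\phi|)$ literals are appended.

To prove them optimal, for $v\models\Gamma'$ and $1\le i\le k$ let $v^i$ be $v$ with $x_i$ set to $0$, the other $x$'s set to $1$, and $y$ set to $0$. Then $v^i\models U$, since $\Gamma'$ is unaffected and $\neg x_i$ is the only true literal of $\phi$.

*$E$ is the envelope.* Let $H$ be Horn with $U\models H$, and let $v\models E$. If every $x_i$ is $1$ in $v$, then $v\models U$. Otherwise the clauses $\neg y\vee x_i$ force $y$ to be $0$ in $v$, and $v$ is the AND of those $v^i$ for which $v(x_i)=0$. Either way $v\models H$, by $(*)$. Hence $E\models H$.

*$C$ is a core.* Let $H$ be Horn with $C\models H\models U$, and let $v\models H$. Then $v\models E$, so we need only show that $v(x_j)=1$ whenever $2\le j\le k$. The assignment $v^1$ satisfies $C$, and hence $H$. By $(*)$, the AND of $v$ and $v^1$ satisfies $H$, and hence the clause $x_1\vee x_j$ of $U$. Since $v^1(x_1)=0$, this forces $v(x_j)=1$. Hence $H\models C$. □

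## 4. Discussion

Deleting and shortening clauses always give valid bounds, but they need not give optimal ones. For instance, $(p\vee q)\,\&\,(\neg p\vee q)$ is equivalent to the Horn formula $q$. Deleting its first clause makes it strictly weaker, and shortening that clause to $p$ makes it strictly stronger. In Theorem 1 the models $v^i$ rule out such losses.

### 4.1 The Choice of a Core

The original proof passes through a list of all cores. We did not need this list, but it follows from the same AND, so any desired core is available in linear time.

**Corollary 2:** In the setting of Theorem 1 and its proof, if $k\ge1$, the Horn cores of $\Gamma+\phi$ are, up to equivalence, the formulas
$$C_i=E\;\&\;\bigwedge_{j\ne i}x_j,\qquad 1\le i\le k.$$
If $k=0$, the only core is $E$.

**Proof:** If $k=0$, then $U\equiv E$ is Horn. Let $k\ge1$. Each $C_i$ is a core, by renumbering the $x$'s in the proof above. Conversely, let $H$ be a core. If no model of $H$ sets any $x_i$ to $0$, then $H\models C_1$. Otherwise fix $w\models H$ with $w(x_i)=0$. For every $v\models H$ and $j\ne i$, the AND of $v$ and $w$ satisfies $H$, and hence $x_i\vee x_j$, so $v(x_j)=1$. Thus $H\models C_i$. In both cases $H$ implies a formula on the list and, being a core, is equivalent to it. □

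This is in keeping with the general correspondence between Horn cores and minimal models established by Cadoli and Scarcello (2000).

### 4.2 Other Updates

Gogic et al. also ask about updates by arbitrary formulas of bounded size, and about Winslett's update by a clause consistent with $\Gamma$. Our proof does not address these questions. It uses the fact that all models of $\Gamma$ agree on the variables of $\phi$, which can fail in both settings.
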